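\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Model}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wh}{\widehat}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\stp}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\rf}{\par\smallskip\noindent\hangindent=15pt}

\begin{document}

\title{\bf Fourier Dimension Reduction in Autoregressive Time Series: Overlap of Lags and a Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
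\maketitle

\begin{abstract}
The Fourier method recovers the central mean subspace of a time series from a candidate matrix. Samadi and De Alwis (2023) give a $\sqrt N$ normal limit for a kernel estimator of this matrix, under conditions that call for smoothness of order greater than $p+2$ when $p$ lags are used. We show that an autoregression needs far less, because it smooths its own design. Suppose that the innovations are independent with an unknown smooth density, the subspace has dimension $d$, and the link has H\"older smoothness $s>1$. We construct an explicit estimator of the same matrix that is asymptotically normal at rate $\sqrt N$ whenever $(\kappa+1)s>(d+3)/2$. Here $\kappa\ge1$ is the least number of lagged copies of the subspace whose sum intersects it nontrivially. Thus $s>(d+3)/4$ always suffices, whatever the lag order. Any $s>1$ suffices for every single-index model, and for almost every subspace once $p\ge d(d+2)/2$. The worst-case threshold is exact: with normal innovations, a uniformly asymptotically normal estimator exists if and only if $s>(d+3)/4$. A version for mixing series with heteroscedastic errors is also proved.
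\end{abstract}

\section{Introduction}

A nonlinear autoregression on many lags can be fitted accurately only if its mean function has some low-dimensional structure. Sufficient dimension reduction supplies such a structure by letting the mean depend on $p$ lags through $d$ linear combinations. Their span is the central mean subspace of Cook and Li (2002). Its time series version (TS-CMS) is due to Park et al.\ (2009).

Several methods estimate this subspace in regression. Xia et al.\ (2002) minimize an average conditional variance. The structure-adaptive estimators of Hristache et al.\ (2001) and Dalalyan et al.\ (2008) reach the parametric rate, up to logarithms, for $d\le3$ and $d\le4$ respectively. Yuan et al.\ (2023) reach it for every $d$ when the design density is known. Zhu and Zeng (2006) introduced the Fourier candidate matrix, which Zeng and Zhu (2010) extended to other transforms and Xu et al.\ (2026) recently used to initialize an efficient single-index estimator under Gaussian design. The matrix is built from weighted average derivatives, whose kernel estimators are studied by H\"ardle and Stoker (1989) and Cattaneo et al.\ (2013). For functionals such as a mean with missing data, the minimal smoothness for parametric rates is known (Robins et al., 2008, 2009; Liu et al., 2017; Newey and Robins, 2018). That theory assumes independent observations, and its lower bounds perturb the regression function and the design separately. In an autoregression the former determines the latter.

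Samadi and De Alwis (2023) brought the Fourier method to time series. Their main result, Theorem~3, states a $\sqrt N$ normal limit for an estimator of the candidate matrix based on a $p$-variate kernel density estimator. It treats lag vectors that do not overlap as independent. Its bandwidth must satisfy both $Na_N^{2p+2}\to\infty$ and $Na_N^{2\ell-2}\to0$, so the order $\ell$ that controls the smoothing bias must exceed $p+2$.

In this paper we obtain a $\sqrt N$ normal limit for the same matrix under geometric mixing, with smoothness conditions that do not grow with $p$. Two features of autoregressions drive the results. First, the density of the $d$ indices has every smoothness below $\kappa s$, where $s$ is the smoothness of the link and $\kappa$ measures the overlap of the subspace with its own lags (Theorem~\ref{th:smooth}). This leads to the condition $(\kappa+1)s>(d+3)/2$ (Theorem~\ref{th:general}), which for a typical subspace becomes \emph{weaker} as lags are added. Second, when the overlap is as large as possible, a rough link feeds its roughness back into the design. This yields a matching lower bound, and the exact threshold $s>(d+3)/4$ (Theorem~\ref{th:normal}).

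The proofs draw on several earlier ideas. Separate subsamples for the two nuisance functions, with the resulting product form of the bias, are used as in Newey and Robins (2018). Our iterative least squares step is a sample-split form of the Neumann series correction in Robins et al.\ (2008) and Liu et al.\ (2017). Windows elongated according to a preliminary estimate come from Hristache et al.\ (2001). The smoothing effect of the latest innovation has been used in density estimation by Schick and Wefelmeyer (2007) and Truquet (2016). Theorem~\ref{th:smooth} is a quantitative relative of the rules for wave front sets of products and integrals (H\"ormander, 1990, Section~8.2). Priors made of many small bumps go back to Bickel and Ritov (1988) and Birg\'e and Massart (1995), and correlated bumps appear in Robins et al.\ (2009).

Section~2 gives the model and defines $\kappa$. Section~3 presents the candidate matrix, the smoothing theorem and the estimator. Section~4 states the asymptotic results, Section~5 gives examples, and Section~6 concludes. All proofs are in the Appendix.

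\section{Central Mean Subspace in Time Series}

We observe $y_1,\dots,y_N$ from a strictly stationary series. Put $Y_{t-1}=(y_{t-1},\dots,y_{t-p})^\top$, let $f$ be its density, and write
\begin{equation}\label{eq:model}
y_t=m(Y_{t-1})+\varepsilon_t,\qquad m(x)=g(\eta^\top x),\qquad \E[\varepsilon_t\mid Y_{t-1}]=0 .
\end{equation}
The $p\times d$ matrix $\eta$ has orthonormal columns, and $d\ge1$ is as small as possible. The TS-CMS is $\cS=\operatorname{span}(\eta)$, with projection $\Pi=\eta\eta^\top$. Thus $\cS^\perp$ consists of the directions along which $m$ is constant. The integers $p$ and $d$ are fixed and known. Let $e_1,\dots,e_p$ be the coordinate vectors, and let $k_0$ be the least $k$ with $\eta^\top e_k\ne0$.

For $s=j+\nu$ with $j\ge0$ an integer and $0<\nu\le1$, the $C^s$ norm is the sum of the supremum norms of the derivatives of order at most $j$ and the $\nu$-H\"older constants of those of order $j$. We assume throughout:
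\begin{itemize}
\item[(A1)] All moments of $y_t$ are finite, $\E[\varepsilon_t^2\mid Y_{t-1}=x]\le C(1+|x|)^C$, and the absolute regularity coefficients $\operatorname{mix}(l)$ of the series decay geometrically.
\item[(A2)] $\nabla g\in C^{s-1}(\R^d)$ for some $s>1$.
\end{itemize}
Our main case is that of independent innovations with an unknown law:
\begin{itemize}
\item[(I)] $\varepsilon_t$ is independent of the past and has a positive smooth density $f_\varepsilon$, with $|f_\varepsilon^{(j)}|\le C_{j,\delta}f_\varepsilon^{1-\delta}$ for all $j\ge0$ and $0<\delta<1$.
\end{itemize}
Normal and logistic laws, and their finite mixtures, satisfy (I). For these laws (A1) holds, for instance, if $|m(x)|\le c\max_j|x_j|+C$ with $c<1$ (see An and Huang, 1996, and Bradley, 2005).

\begin{Definition}
Let $B(a_1,\dots,a_p)^\top=(0,a_1,\dots,a_{p-1})^\top$, and for $\cJ\subset\{1,\dots,p\}$ let $V_\cJ=\sum_{j\in\cJ}B^j\cS$. The overlap number $\kappa=\kappa(\cS)$ is the least size of a set $\cJ$ with $\cS\cap V_\cJ\neq\{0\}$. If there is no such set, $\kappa=\infty$.
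\end{Definition}

\begin{Prop}\label{prop:kappa}
Always $\kappa\ge1$. If $d=1$, then $\kappa=\infty$. For every $d$, we have $\kappa\ge\lfloor p/d\rfloor$ outside a closed null set of $d$-dimensional subspaces.
\end{Prop}

\section{Fourier Method to Estimate the TS-CMS}

\subsection{The Candidate Matrix}

Let $W$ be the $\mathcal N(0,\sigma^2I_p)$ density, with $\sigma>0$ fixed, and let $\|\cdot\|_W$ be the norm of $L^2(W)$. For $\omega\in\R^p$ put
\[
w(x)=e^{i\omega^\top x},\qquad G=\nabla\log f,\qquad \alpha(x)=-\{i\omega+G(x)\}w(x)=-\nabla(wf)(x)/f(x).
\]
The candidate matrix is
\begin{equation}\label{eq:M}
M=\re\int\psi(\omega)\overline{\psi(\omega)}^{\top}W(\omega)\,d\omega,\qquad \psi(\omega)=\E[w(Y_{t-1})\nabla m(Y_{t-1})].
\end{equation}
This is the matrix $\mathbf M_{FMT}$ of Samadi and De Alwis (2023), in the form in which they estimate it, namely as an integral against two independent copies of the stationary law. When $f>0$, its column space is $\cS$. Indeed, $a^\top Ma=\|a^\top\psi\|_W^2$ vanishes exactly when $f\,a^\top\nabla m=0$, that is, when $a\perp\cS$.

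\subsection{Smoothness of the Index Density}

Given an orthogonal matrix $(\tilde\eta,\tilde\eta_\perp)$ with $\tilde\eta$ of size $p\times d$, we use the coordinates $u=\tilde\eta^\top x$ and $v=\tilde\eta_\perp^\top x$, and write
\[
\rho=\|\eta^\top\tilde\eta_\perp\|=\|\tilde\eta\tilde\eta^\top-\Pi\|,\qquad \mathcal I[F](u)=\int F(\tilde\eta u+\tilde\eta_\perp v)\,dv .
\]
If $d=p$, then $v$ is absent and $\rho=0$. The estimator uses three properties of $f$. In each of them, $\delta$ ranges over $(0,1)$.
\begin{itemize}
\item[(A3)] $f$ is positive, bounded and continuously differentiable, with $|\nabla f|\le C_\delta f^{1-\delta}$. For some $\nu>0$ and all $|x-x'|\le1$, we have $|\nabla f(x)-\nabla f(x')|\le C_\delta|x-x'|^\nu\sup_{[x,x']}f^{1-\delta}$.
\item[(A4)] There are $\beta>1$, $\rho_0>0$ and an integer $q$ such that, whenever $\rho\le\rho_0$ and $\Phi$ is a smooth function whose support has diameter at most one,
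\[
\|\mathcal I[\Phi f]\|_{C^\beta}\le C_\delta\|\Phi\|_{C^q}\sup\nolimits_{\operatorname{supp}\Phi}f^{1-\delta}.
\]
\item[(A5)] For $k\le k_0$ and every $j$, the derivative $\partial^jf/\partial x_k^j$ exists and is bounded.
\end{itemize}
Condition (A4) says that smoothly weighted densities of the $d$ indices have $\beta$ derivatives. In an autoregression none of these properties has to be assumed.

\begin{theorem}\label{th:smooth}
Under (A2) and (I), conditions (A3) and (A5) hold, and (A4) holds for every $\beta$ with $1<\beta<\kappa s$.
\end{theorem}

\subsection{Estimation of the Candidate Matrix}\label{sec:est}

Put $D=d+1$. Fix real numbers $\gamma,\lambda$ and integers $L,J$ with
\begin{equation}\label{eq:tune}
\frac1{2(s+\beta-1)}<\gamma<\frac1D,\qquad L\ge\max(s,\beta),\qquad J\ge8/\lambda,
\end{equation}
and let $b=N^{-\lambda}$. Any sufficiently small $\lambda>0$ will do; the restrictions are listed in \eqref{eq:lambda}.

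Let $\Lambda(u)=\prod_{i\le d}(1-|u_i|)_+$. Let $\zeta\ge0$ be a smooth function supported in $[-1,1]^{p-d}$ whose integer translates sum to one, and put $\chi(u,v)=\Lambda(u)\zeta(v)$. Let the vector $\phi$ list a basis, orthonormal for the weight $\chi$, of the polynomials of degree at most $L$ in each coordinate. Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,J$.

Write $Z_t=(Y_{t-1},y_t)$, $l=\lceil\log^2N\rceil$ and $n=\lfloor N/\log^4N\rfloor$. From $Z_l,Z_{2l},\dots$ form $(J+1)(J+3)$ successive \emph{auxiliary groups} of size $n$. The \emph{main sample} consists of all $Z_t$ that come at least $l$ steps after the last auxiliary observation. Its size is $N(1-o(1))$.

One \emph{pass} takes as input a matrix $(\tilde\eta,\tilde\eta_\perp)$, fresh auxiliary groups with sample averages $\mathbb E_0,\dots,\mathbb E_{J+1}$, and an evaluation sample with average $\mathbb E_*$. A generic observation is denoted by $Z=(Y,y)$.

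\begin{enumerate}
\item For each point $x_Q=(u_Q,v_Q)$ of the grid $b\mathbb Z^p$, put $\chi_Q(x)=\chi((x-x_Q)/b)$ and $\wh f_Q=b^{-p}\mathbb E_0\chi_Q$. Keep $Q$ if $\wh f_Q\ge N^{-3/4}$, and then set $h_Q=b/\lceil b(N\wh f_Q)^\gamma\rceil$.

\item A \emph{cell} is a pair $c=(Q,j)$ with $Q$ kept, $j\in\mathbb Z^d$ and $a_c:=\Lambda(jh_Q/b)>0$. Put $h_c=h_Q$, $x_c=(u_c,v_c)=(u_Q+jh_Q,v_Q)$ and $\pi_c=\wh f_Qh_c^db^{p-d}$. Let $\chi_c$ and $\phi_c$ be $\chi$ and $\phi$ evaluated at $((u-u_c)/h_c,(v-v_c)/b)$.

\item Starting from $\wh\theta_c^{(0)}=0$, compute
\[
\wh\theta_c^{(i)}=\wh\theta_c^{(i-1)}+\pi_c^{-1}\mathbb E_i\big[\chi_c\phi_c\,(y-\phi_c^\top\wh\theta_c^{(i-1)})\big],\qquad i=1,\dots,J .
\]
Put $\wh\theta_c=\wh\theta_c^{(J)}$ and $\wh m_c=\phi_c^\top\wh\theta_c$.

\item Let $k$ be the least index with $|\tilde\eta^\top e_k|>1/\log N$, and define
\[
\cK F(x)=\int F(x+b\tau e_k)K(\tau)\,d\tau,\quad A_c=\cK\big[w\nabla(\chi_c\phi_c^\top)\big],\quad \wh\alpha_c=\pi_c^{-1}(\mathbb E_{J+1}A_c)\,\phi_c .
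\]

\item Put
\begin{equation}\label{eq:Fhat}
\wh\psi=\mathbb E_*\wh F,\qquad \wh F(Z)=\sum_ca_c\big\{A_c\wh\theta_c+\chi_c\wh\alpha_c\,(y-\wh m_c)\big\},
\end{equation}
and return the matrix $\re\int\wh\psi\,\overline{\wh\psi}^{\top}W\,d\omega$.
\end{enumerate}

Start from $\tilde\eta=(e_1,\dots,e_d)$ and make $J+1$ passes. After each pass, replace $\tilde\eta$ by $d$ leading orthonormal eigenvectors of the returned matrix. The evaluation sample is a fresh auxiliary group in the first $J$ passes and the main sample in the last. We denote the last matrix by $\wh M$, and the projection on its $d$ leading eigenvectors by $\wh\Pi$.

No nonlinear optimization is involved. Since $w$ enters linearly, $\wh\psi$ is the Fourier transform of a real vector measure $\wh\mu$, and $\wh M=\iint e^{-\sigma^2|x-x'|^2/2}\,\wh\mu(dx)\wh\mu(dx')^\top$. The operator $\cK$ averages along a lag in which $f$ is infinitely smooth, and so removes one dimension from the variance. If (A5) is not assumed, we replace $\cK$ by the identity and take $D=d+2$.

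\section{Consistency of the Estimators}

Put $F_0(Z_t)=w(Y_{t-1})\nabla m(Y_{t-1})+\alpha(Y_{t-1})\varepsilon_t$, and define
\[
R_t=\re\int\{F_0(Z_t)-\psi\}\overline\psi^{\top}W\,d\omega,\qquad
\Sigma=\sum_{t\in\mathbb Z}\operatorname{Cov}\big(\vect(R_0+R_0^\top),\vect(R_t+R_t^\top)\big).
\]
The limiting covariance below is this long-run covariance. Samadi and De Alwis (2023) state their limit with the covariance of a single summand, to which $\Sigma$ reduces when the summands are uncorrelated.

\subsection{Asymptotic Properties Under Normal Innovations}

Fix $C_0>0$. Let $\mathcal P_s$ be the class of stationary models \eqref{eq:model} with independent $\mathcal N(0,1)$ innovations such that $\|g\|_{C^s}\le C_0$, $|\eta^\top e_1|\ge c_0$, and the $d$th largest eigenvalue of $M$ is at least $c_0$. Here $c_0>0$ is any sufficiently small constant. Call an estimator $\widetilde M$ \emph{uniformly asymptotically normal} if there is a bounded family of covariance matrices $\Sigma_P$ such that the bounded Lipschitz distance between the law of $\sqrt N\vect(\widetilde M-M)$ and $\mathcal N(0,\Sigma_P)$ tends to zero uniformly over $P\in\mathcal P_s$.

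\begin{theorem}\label{th:normal}
Let $s>1$ and $1\le d\le p$. A uniformly asymptotically normal estimator of $M$ exists on $\mathcal P_s$ if and only if $s>(d+3)/4$. More precisely:
\begin{itemize}
\item[(a)] If $s>(d+3)/4$, then $\wh M$, tuned with $\beta<s$ close to $s$, is such an estimator, with covariance $\Sigma$.
\item[(b)] If $s\le(d+3)/4$, there is no such estimator, and for some $c>0$,
\[
\liminf_{N\to\infty}\ \inf_{\widetilde M}\ \sup_{P\in\mathcal P_s}P\big(\|\widetilde M-M\|\ge cN^{-(4s-2)/(4s+d-1)}\big)\ge\tfrac14 .
\]
In particular, the rate $N^{-1/2}$ is unattainable if $s<(d+3)/4$. These statements hold even if $\eta=(e_1,\dots,e_d)$ is known.
\end{itemize}
\end{theorem}

\subsection{Asymptotic Properties Under General Assumptions}

\begin{theorem}\label{th:general}
Assume (A1), (A2) and one of the following:
\begin{itemize}
\item[(a)] (I) holds and $(\kappa+1)s>(d+3)/2$;
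\item[(b)] (A3)--(A5) hold and $s+\beta>(d+3)/2$;
\item[(c)] (A3) and (A4) hold, $s+\beta>(d+4)/2$, and $\cK$ is replaced by the identity.
\end{itemize}
In case (a), tune the estimator with any $\beta\in(1,\kappa s)$ such that $s+\beta>(d+3)/2$. Then
\begin{equation}\label{eq:main}
\wh M-M=\frac1N\sum_{t=p+1}^N(R_t+R_t^\top)+o_p(N^{-1/2}),\qquad \sqrt N\vect(\wh M-M)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma).
\end{equation}
Moreover, $\sqrt N(\wh\Pi-\Pi)$ is asymptotically normal with mean zero, and
\begin{equation}\label{eq:proj}
\wh\Pi-\Pi=\frac1N\sum_{t=p+1}^N\varepsilon_t(T_t+T_t^\top)+o_p(N^{-1/2}),
\end{equation}
where $T_t=(I-\Pi)\{\re\int\alpha(Y_{t-1})\overline\psi^{\top}W\,d\omega\}M^+$ and $M^+$ is the Moore--Penrose inverse.
\end{theorem}

Cases (b) and (c) allow dependent and heteroscedastic errors. In case (a) the summands in \eqref{eq:proj} are martingale differences, so no autocovariances enter the limit law of the subspace. By Proposition~\ref{prop:kappa}, the inequality in (a) holds for \emph{every} $s>1$ if $d=1$. The same is true for almost every $\cS$ if $\lfloor p/d\rfloor\ge(d+1)/2$, and in particular if $p\ge d(d+2)/2$.

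\section{Examples}

\begin{exmp}\upshape
(Single index.) Model~1 of Samadi and De Alwis (2023) has $\eta=(\cos1,-\sin1)^\top$ and $g(u)=0.5u+0.4e^{-16u^2}$. With normal innovations it satisfies (A1), (A2) and (I), so Theorem~\ref{th:general} applies. It still applies if $u^2$ is replaced by $|u|^{1+\delta}$ for any $\delta>0$.
\end{exmp}

\begin{exmp}\upshape
(Position of the subspace.) Take $p=15$, $d=5$, $s=3/2$ and standard normal innovations. Almost every $\cS$ has $\kappa\ge3$, and then \eqref{eq:main} holds for every link in $C^{3/2}$. If instead $\cS$ is spanned by the first five lags, no estimator of $M$ converges faster than $N^{-2/5}$ uniformly over a ball of such links.
\end{exmp}

\section{Conclusion and Discussion}

The smoothness needed to estimate the Fourier candidate matrix of an autoregression is governed by the dimension of the TS-CMS and by its position relative to its own lags. In the worst case the exact requirement is $s>(d+3)/4$. For typical subspaces in a long lag window, any $s>1$ is enough.

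We do not claim that the condition is sharp for each fixed subspace, or that the lower rate in Theorem~\ref{th:normal}(b) is attained. That bound concerns the matrix, and the subspace alone may be estimable under less smoothness. Our moment assumption excludes Student innovations. Finally, the estimator is designed for asymptotic analysis, and we have not studied its finite-sample behavior.

\section*{Appendix: Proofs of Propositions and Theorems}

\pf{Proof of Proposition \ref{prop:kappa}.}
Since $V_\emptyset=\{0\}$, we have $\kappa\ge1$. Every vector in $V_\cJ$ has coordinate $k_0$ equal to zero, which gives $\kappa=\infty$ when $d=1$.

For the last claim, let $\eta$ range over all $p\times d$ matrices. Fix $\cJ=\{j_1<\dots<j_k\}$ with $(k+1)d\le p$, and put $j_0=0$ and $j_{k+1}=\infty$. Let $i\ge0$ be the least index with $j_{i+1}\ge(i+1)d$, so that $j_a\le ad$ for $a\le i$. The first $(i+1)d$ rows of $B^{j_a}\eta$ vanish for $a>i$. Hence $\cS\cap V_\cJ=\{0\}$ if the first $(i+1)d$ rows of $(\eta,B^{j_1}\eta,\dots,B^{j_i}\eta)$ form a nonsingular matrix. It suffices to show that its determinant is a nonzero polynomial in $\eta$.

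Take $\eta_{r,l}=\tau^{(r-l/(d+1))^2}$ with $\tau>0$. The entry in row $r$ and column $ad+l$ is zero if $r\le j_a$. Otherwise it is $\tau^{(r-z_{ad+l})^2}$, where $z_{ad+l}=j_a+l/(d+1)$. The diagonal entries are nonzero because $ad+l>j_a$. The numbers $z_r$ increase strictly, so by the rearrangement inequality the identity is the only permutation $\varsigma$ that minimizes $\sum_r(r-z_{\varsigma(r)})^2$. The diagonal term therefore dominates the determinant as $\tau\to0$. \eop

\pf{Proof of Theorem \ref{th:smooth}.}
Conditioning on $Y_{t-p-1}=z$ gives
\begin{equation}\label{eq:mix}
f(x)=\int F(x,z)f(z)\,dz,\quad F=\prod_{j=1}^pf_\varepsilon(r_j),\quad r_j=x_j-g\big((B^j\eta)^\top x+c_j(z)\big),
\end{equation}
with linear maps $c_j$. Let $\Psi(r)=\prod_jf_\varepsilon(r_j)$. By (I), each derivative of $\Psi$ is bounded by a multiple of $\Psi^{1-\delta}$. In particular, $\Psi^\delta$ is Lipschitz. The Jacobian of $x\mapsto r$ is bounded and H\"older of order $\nu=\min(s-1,1)$, uniformly in $z$. Thus $|\nabla F|\le CF^{1-\delta}$ and, for $|x-x'|\le1$,
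\[
|\nabla F(x,z)-\nabla F(x',z)|\le C|x-x'|^\nu\Big\{F(x,z)^{1-\delta}+\int_0^1F(x+t(x'-x),z)^{1-\delta}dt\Big\}.
\]
Jensen's inequality gives $\int F^{1-\delta}f(z)\,dz\le f(x)^{1-\delta}$, and (A3) follows. If $k\le k_0$, row $k$ of $B^j\eta$ is zero for every $j\ge1$. Then $x_k$ enters $F$ only through the first term of $r_k$, which proves (A5).

For (A4), fix a finite integer $\kappa'\le\kappa$ with $\beta<\kappa's$, and then $q>\beta$ with $\kappa's(1-\beta/q)>\beta$. Let $\|\Phi\|_{C^q}=1$, $\bar f=\sup_{\operatorname{supp}\Phi}f$ and $0<\tau\le\tau_0:=\min(1,\bar f^\delta)$. Convolve $g$ at scale $\tau$ with a smooth compactly supported kernel of order greater than $s$. The result $g_\tau$ satisfies $|g-g_\tau|\le C\tau^s$, and its derivatives of order $a\ge1$ are $O(\tau^{1-a})$. Let $F_j^-$ be $f_\varepsilon(r_j)$ with $g_\tau$ in place of $g$, and let $F_j^+=f_\varepsilon(r_j)-F_j^-$. Then
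\[
F=\sum_{\cJ\subset\{1,\dots,p\}}F_\cJ,\qquad F_\cJ=\prod_{j\in\cJ}F_j^+\prod_{j\notin\cJ}F_j^- .
\]
Let $\bar F(x,z)$ be the supremum of $\Psi$ over the cube of half-side $C\tau$ centered at $r$. Along directions in $V_\cJ^\perp$, the arguments of $g$ and $g_\tau$ in $F_j^+$ are constant for $j\in\cJ$. By the mean value theorem, every derivative of $F_\cJ$ of order $0\le a\le q$ along unit vectors of $V_\cJ^\perp$ is therefore bounded by
\begin{equation}\label{eq:FJ}
C\tau^{s|\cJ|-a}\bar F^{1-\delta}.
\end{equation}
Since $\Psi^\delta$ is Lipschitz, $\bar F\le C(F+\tau^{1/\delta})$. Hence $\int\bar F^{1-\delta}f(z)\,dz\le C\bar f^{1-\delta}$ on the support of $\Phi$.

Suppose that $|\cJ|<\kappa'$. Then $\cS\cap V_\cJ=\{0\}$, so $\eta^\top$ maps $V_\cJ^\perp$ onto $\R^d$. If $\rho_0$ is small and $\rho\le\rho_0$, there is consequently a $p\times d$ matrix $U_\cJ$ with columns in $V_\cJ^\perp$, with $\tilde\eta^\top U_\cJ=I_d$ and $\|U_\cJ\|\le C$. A translation in $v$ gives
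\[
\mathcal I[\Phi F_\cJ](u)=\int(\Phi F_\cJ)(U_\cJ u+\tilde\eta_\perp v)\,dv,
\]
so derivatives in $u$ act only along $V_\cJ^\perp$.

Let $I=\mathcal I[\Phi f]$, and let $I_\tau$ be the contribution to $I$ of the sets with $|\cJ|<\kappa'$. By \eqref{eq:FJ},
\[
\|I_\tau\|_{C^q}\le C\tau^{-q}\bar f^{1-\delta},\qquad \|I-I_\tau\|_\infty\le C\tau^{\kappa's}\bar f^{1-\delta}.
\]
The interpolation inequality $\|\cdot\|_{C^\beta}\le C\|\cdot\|_\infty^{1-\beta/q}\|\cdot\|_{C^q}^{\beta/q}$ now yields
\[
\|I_\tau-I_{\tau/2}\|_{C^\beta}\le C\tau^{\kappa's(1-\beta/q)-\beta}\bar f^{1-\delta}.
\]
The exponent of $\tau$ is positive. Summing over $\tau=2^{-i}\tau_0$ gives $\|I\|_{C^\beta}\le C\tau_0^{-q}\bar f^{1-\delta}\le C\bar f^{1-(q+1)\delta}$. As $\delta$ is arbitrary, (A4) holds. When $\kappa'=1$, only $U_\emptyset=\tilde\eta$ is needed, and the constants do not depend on $\eta$. \eop

\pf{Proof of Theorem \ref{th:general}.}
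By Theorem~\ref{th:smooth}, case (a) is contained in case (b). In cases (b) and (c) we have $2(s+\beta-1)>D$, so \eqref{eq:tune} can be met. We may assume that $\nu\le\min(s-1,1/2)$. Put $\bar\gamma=\min\{\gamma(s+\beta-1),3/4\}>1/2$. With the constant $C_1=C_1(p,q,\beta)$ of Lemma~\ref{lem:bias} below, we require
\begin{equation}\label{eq:lambda}
\lambda<\min\Big\{\frac1{4(3p+2)},\ \frac\gamma4,\ \frac{1-\gamma D}{4(p+3)},\ \frac{\bar\gamma-1/2}{C_1+1}\Big\}.
\end{equation}
We write $A\lesssim A'$ if $A\le C_\delta N^\delta(1+|\omega|)^CA'$ for every $\delta>0$. Powers of $|\omega|$ are harmless, because we finally integrate against $W$.

By the definition of absolute regularity, the law of the data used is within total variation distance $N\operatorname{mix}(l-p)=o(1)$ of the law under which the auxiliary observations are independent of each other and of the main sample. We work under the latter law.

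The density $f$ is Lipschitz and has all moments, so it decays faster than any power of $|x|$. Hence $\int f^\delta<\infty$ for every $\delta>0$. By (A3), $G(Y)$ has all moments, and integration by parts gives $\psi=\E[\alpha m]$.

We first study one pass whose input is nonrandom and has $k\le k_0$. All bounds are uniform in this input.

\begin{lem}\label{lem:pilot}
Let $\mathcal T=\{f\le3N^{-3/4}\}$, and fix $C_2$. With probability tending to one, $|f(x)/\wh f_Q-1|\le b^{1/2}$ whenever $Q$ is kept and $|x-x_Q|\le C_2b$, and every grid point within $C_2b$ of a point outside $\mathcal T$ is kept.
\end{lem}

\stp{Proof.}
With probability tending to one, no observation has $|Y|>1/b$. Grid points with $|x_Q|>2/b$ are then discarded, and $f\le1/N$ near them. There are $O(b^{-2p})$ other grid points. For each of them $\operatorname{Var}\wh f_Q\le\E\wh f_Q/(nb^p)$, so
\[
\Pr\big\{|\wh f_Q-\E\wh f_Q|>b\max(\E\wh f_Q,N^{-3/4})\big\}\le N^{3/4}/(nb^{p+2}).
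\]
By \eqref{eq:lambda}, these probabilities sum to $o(1)$. By (A3), $\log\max(f,1/N)$ has Lipschitz constant $\lesssim1$. Thus $\max(f,1/N)$ changes by a factor $1+O(b^{3/4})$ over distances $O(b)$. Since $\E\wh f_Q$ is an average of $f$ over such distances, both claims follow. \eop

Take $C_2=10p$, and condition on an outcome of Step~1 in this event. We identify a cell with the box that supports $\chi_c$. Since $b/h_Q$ is an integer, piecewise multilinear interpolation of $\Lambda$ is exact, and $\sum_ja_{(Q,j)}\chi_{(Q,j)}=\chi_Q$. Therefore $\chi^\circ:=\sum_ca_c\chi_c$ lies in $[0,1]$, and equals one within distance $2b$ of any point outside $\mathcal T$. The cells have bounded overlap, so $\sum_c\pi_c\le C$. Further, $h_c$ is within a factor two of $(N\wh f_Q)^{-\gamma}$, and by \eqref{eq:lambda},
\begin{equation}\label{eq:size}
C^{-1}N^{-1/2}\le h_c\le b,\qquad N\pi_ch_c^{D-d}\ge C^{-1}N^{(1-\gamma D)/4}b^p\ge C^{-1}b^{-3}.
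\end{equation}
On every cell $f\ge1/N$. Hence $|x|+|m|+|\alpha|+\E[y^2\mid Y=x]\lesssim1$ there, and (A3) gives $|\alpha(x)-\alpha(x_c)|\lesssim b^\nu$. Also $\Pr(Y\in\mathcal T)\le(3N^{-3/4})^{1-\delta}\int f^\delta$. By H\"older's inequality,
\begin{equation}\label{eq:tail}
\E\big[(1+|\alpha m|+|\alpha\varepsilon|^2)1_{\mathcal T}(Y)\big]\lesssim N^{-3/4}.
\end{equation}

Let $\E_Z$ denote integration over a fresh observation, and put $\langle F,F'\rangle_c=\E_Z[\chi_cFF']$ and $\|F\|_c^2=\E_Z[\chi_c|F|^2]$. The Gram matrix $\Omega_c=\pi_c^{-1}\langle\phi_c,\phi_c^\top\rangle_c$ satisfies $\|I-\Omega_c\|\le b^{1/2}$. The projection on the span of $\phi_c$ for $\langle\cdot,\cdot\rangle_c$ is therefore uniformly bounded in the supremum norm on the cell. Let $m_c=\phi_c^\top\theta_c$ be the projection of $m$, so that $|\theta_c|\lesssim1$. On the cell, $|\eta^\top(x-x_c)|\le C(h_c+\rho b)$. Comparing both $m$ and $m_c$ with the Taylor polynomial of $g$ at $\eta^\top x_c$, we obtain on the cell
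\begin{equation}\label{eq:approx}
|m-m_c|+h_c|\nabla(m-m_c)|\le C(h_c+\rho b)^s .
\end{equation}

\begin{lem}\label{lem:bias}
There is $C_1=C_1(p,q,\beta)$ such that $|\langle\alpha,m-m_c\rangle_c|\lesssim\pi_c(\rho b+b^{-C_1}h_c^{s+\beta-1})$.
\end{lem}

\stp{Proof.}
If $\rho b\ge\rho_0h_c$, this follows from \eqref{eq:approx}. Otherwise $\rho<\rho_0$ and $|m-m_c|\le Ch_c^s$. Let $\phi^\flat$ list a $\zeta$-orthonormal basis of the polynomials in $v$ of degree at most $L$ in each coordinate. Let $\zeta_c$ and $\phi_c^\flat$ be $\zeta$ and $\phi^\flat$ evaluated at $(v-v_c)/b$. On the cube $|u-u_c|_\infty\le b$ define
\[
H(u)=\frac{\int f\zeta_c\phi_c^\flat\phi_c^{\flat\top}dv}{\wh f_Qb^{p-d}},\qquad
\Gamma(u)=-\frac{\int\nabla(wf)\zeta_c\phi_c^{\flat\top}dv}{\wh f_Qb^{p-d}},\qquad
\alpha^\flat=\Gamma H^{-1}\phi_c^\flat .
\]
Here $\|H-I\|\le b^{1/2}$ and $|\alpha^\flat|\lesssim1$. By construction, $\alpha-\alpha^\flat$ is orthogonal for $\langle\cdot,\cdot\rangle_c$ to every combination of the entries of $\phi_c^\flat$ with coefficients depending on $u$.

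In $\Gamma$, take the $u$-derivatives outside the integral and integrate the $v$-derivatives by parts. After inserting a smooth cutoff in $u$ at scale $b$, we can apply (A4). It gives $\|H\|_{C^\beta}+\|\Gamma\|_{C^{\beta-1}}\lesssim b^{-q-p-1}$ on the cube, and so $\|\Gamma H^{-1}\|_{C^{\beta-1}}\lesssim b^{-C_1}$. Expanding $\Gamma H^{-1}$ at $u_c$, we find $\alpha_c$ with entries in the span of $\phi_c$ such that $|\alpha^\flat-\alpha_c|\lesssim b^{-C_1}h_c^{\beta-1}$ on the cell.

Let $m^\flat(u,\cdot)$ be the Taylor polynomial of $m(u,\cdot)$ at $v_c$ of degree $\lceil s\rceil-1$. Then $|m-m^\flat|\le C(\rho b)^s$. The two orthogonality relations give
\[
\langle\alpha,m-m_c\rangle_c=\langle\alpha-\alpha^\flat,m-m^\flat\rangle_c+\langle\alpha^\flat-\alpha_c,m-m_c\rangle_c,
\]
and the bound follows. \eop

\begin{lem}\label{lem:coef}
For nonrandom complex matrices $\Xi_c$ of a common fixed size,
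\[
\E\Big|\sum_c\Xi_c(\wh\theta_c-\theta_c)\Big|^2\lesssim\frac1N\sum_c\frac{|\Xi_c|^2}{\pi_c}.
\]
In particular, $\E|\wh\theta_c-\theta_c|^2\lesssim b^3$.
\end{lem}

\stp{Proof.}
We have $\wh\theta_c^{(i)}-\theta_c=(I-\Omega_c)(\wh\theta_c^{(i-1)}-\theta_c)+\xi_c^{(i)}$, where
\[
\xi_c^{(i)}=\pi_c^{-1}(\mathbb E_i-\E_Z)\big[\chi_c\phi_c(y-\phi_c^\top\wh\theta_c^{(i-1)})\big].
\]
Condition on the earlier groups. By independence and bounded overlap,
\begin{equation}\label{eq:xi}
\E\Big|\sum_c\Xi_c\xi_c^{(i)}\Big|^2\lesssim\frac1N\sum_c\frac{|\Xi_c|^2}{\pi_c}\big(1+\E|\wh\theta_c^{(i-1)}|^2\big).
\end{equation}
Applying this to a single cell and using \eqref{eq:size}, we get $\E|\wh\theta_c^{(i)}|^2\lesssim1$ for all $i\le J$ by induction. Now
\[
\wh\theta_c-\theta_c=-(I-\Omega_c)^J\theta_c+\sum_{i=1}^J(I-\Omega_c)^{J-i}\xi_c^{(i)} .
\]
The random terms are bounded by \eqref{eq:xi}. The first term is $\lesssim b^{J/2}\le N^{-4}$, and its contribution is bounded by the Cauchy--Schwarz inequality and $\sum_c\pi_c\le C$. \eop

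\begin{lem}\label{lem:alpha}
We have $N^{-1}\sum_ca_c\E|A_c|^2/\pi_c\lesssim b^2$ and $\sum_ca_c\E\|\wh\alpha_c-\alpha\|_c^2\lesssim b^{2\nu}$. Moreover, $\E A_c=\langle\alpha,\phi_c^\top\rangle_c+O(\pi_cN^{-2})$.
\end{lem}

\stp{Proof.}
The gradient of $\chi_c\phi_c^\top$ is $O(1/h_c)$. In case (c) this gives $\E|A_c|^2\le C\pi_c/h_c^2$. In case (b), the point $x+b\tau e_k$ lies in the cell only for $\tau$ in an interval of length $O(h_c\log N/b)$. Thus $\sup|A_c|\lesssim1/b$, while $\E|A_c|\le C\pi_c/h_c$. In both cases $\E|A_c|^2\lesssim\pi_c/(bh_c^{D-d})$, and the first claim follows from \eqref{eq:size} and $\sum_c\pi_c\le C$.

Integration by parts gives $\E[w\nabla(\chi_c\phi_c^\top)]=\langle\alpha,\phi_c^\top\rangle_c$. Applying $\cK$ inside this expectation replaces $f$ by $\int f(\cdot-b\tau e_k)K(\tau)\,d\tau$, which is $f+O(b^J)$ by (A5). The resulting error is $O(b^J\pi_c/(h_c\wh f_Q))=O(\pi_cN^{-2})$. This proves the last claim.

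On the cell, $\alpha$ is constant up to an error $\lesssim b^\nu$, and $f/\wh f_Q=1+O(b^{1/2})$. Constants lie in the span of $\phi$. Hence $|\E\wh\alpha_c-\alpha|\lesssim b^\nu$ there. Finally, $\E\|\wh\alpha_c-\E\wh\alpha_c\|_c^2\le C\,\E|A_c|^2/(n\pi_c)$, so the second claim follows from the first. \eop

\stp{The mean of $\wh F$.}
By Lemma~\ref{lem:alpha} and the identity $\langle\wh\alpha_c,m-m_c\rangle_c=0$,
\[
\E_Z\wh F-\psi=-\E[(1-\chi^\circ)\alpha m]-\sum_ca_c\langle\alpha,m-m_c\rangle_c+\sum_c\Xi_c(\wh\theta_c-\theta_c),
\]
up to a term of root mean square $\lesssim N^{-2}$, where $\Xi_c=a_c\langle\alpha-\wh\alpha_c,\phi_c^\top\rangle_c$. The first term on the right is $\lesssim N^{-3/4}$ by \eqref{eq:tail}. For the second, use Lemma~\ref{lem:bias} and
\[
\sum_ca_c\pi_ch_c^{s+\beta-1}\le\sum_{Q\text{ kept}}\wh f_Qb^p(N\wh f_Q)^{-\bar\gamma}\le CN^{-\bar\gamma}\int f^{1-\bar\gamma}.
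\]
By \eqref{eq:lambda}, the second term is $\lesssim\rho b+bN^{-1/2}$. In the third, the $\Xi_c$ are independent of the $\wh\theta_c$, and $|\Xi_c|^2\le Ca_c\pi_c\|\alpha-\wh\alpha_c\|_c^2$. By Lemmas~\ref{lem:coef} and~\ref{lem:alpha}, its mean square is $\lesssim b^{2\nu}/N$. Altogether,
\begin{equation}\label{eq:mean}
\E|\E_Z\wh F-\psi|^2\lesssim b^{2\nu}/N+(\rho b)^2 .
\end{equation}

\stp{The distance from $\wh F$ to $F_0$.}
We decompose
\begin{align*}
\wh F-F_0={}&\sum_ca_cA_c(\wh\theta_c-\theta_c)+\cK\Big[w\sum_ca_c\nabla\{\chi_c(m_c-m)\}\Big]+\big\{\cK[w\nabla(\chi^\circ m)]-w\nabla m\big\}\\
&+\sum_ca_c\chi_c\big\{(\wh\alpha_c-\alpha)(y-\wh m_c)+\alpha(m-\wh m_c)\big\}-(1-\chi^\circ)\alpha\varepsilon .
\end{align*}
For the first term, apply Lemma~\ref{lem:coef} at each value of $Y$ and then Lemma~\ref{lem:alpha}. Its mean square is $\lesssim b^2$. The second is at most $C(b^{s-1}+\rho bN^{1/2})$, by \eqref{eq:size} and \eqref{eq:approx}. The third is $\lesssim b^\nu$ outside $\mathcal T$ and $\lesssim1/b$ on $\mathcal T$, so its mean square is $\lesssim b^{2\nu}$ by \eqref{eq:tail}. For the fourth, use Jensen's inequality with the weights $a_c\chi_c$, the independence of $\wh\alpha_c$ and $\wh m_c$, the bound \eqref{eq:approx}, and Lemmas~\ref{lem:coef} and~\ref{lem:alpha}. Its mean square is $\lesssim b^{2\nu}$. The fifth is covered by \eqref{eq:tail}. Hence
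\begin{equation}\label{eq:L2}
\E|\wh F-F_0|^2\lesssim b^{2\nu}+N(\rho b)^2 .
\end{equation}

Split the main sample into $l$ classes according to $t$ modulo $l$. A class of size $n'$ is within total variation distance $n'\operatorname{mix}(l-p)$ of an independent sample. By Chebyshev's inequality and a union bound, any fixed function $H$ with values in $L^2(W)$ satisfies
\[
\Pr\{\|(\mathbb E_*-\E_Z)H\|_W>x\}\le Cl^2\,\E\|H\|_W^2/(Nx^2)+N\operatorname{mix}(l-p).
\]
The same bound holds when $\mathbb E_*$ averages over an auxiliary group. Apply it to $H=\wh F-F_0$, conditionally on the groups used to construct $\wh F$. With \eqref{eq:mean} and \eqref{eq:L2}, we conclude that for every $\delta>0$, with probability tending to one,
\begin{equation}\label{eq:pass}
\|\wh\psi-\psi-(\mathbb E_*-\E_Z)F_0\|_W\le N^\delta\big(N^{-1/2}b^\nu+\rho b\big).
\end{equation}

\stp{Iteration.}
Fix $\delta<\lambda\nu/2$, and let $\rho^{(i)}$ be the error of the input to pass $i$. In a preliminary pass, $\|(\mathbb E_*-\E_Z)F_0\|_W=O_p(n^{-1/2})$. Since $M$ has rank $d$, the error of the leading eigenspace is at most a constant times the error of the matrix. So \eqref{eq:pass}, applied conditionally on the earlier passes, gives
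\[
\rho^{(i+1)}\le CN^\delta\big(N^{-1/2}+b\rho^{(i)}\big)
\]
with probability tending to one. The requirement $k\le k_0$ holds in the first pass, where $k=1$. It holds in later passes because $|\tilde\eta^\top e_{k_0}|\ge|\eta^\top e_{k_0}|-\rho^{(i)}$ and $\rho^{(i)}\to0$. As $(N^\delta b)^J\le N^{-4}$, we obtain $\rho^{(J+1)}\le CN^{\delta-1/2}$. In the last pass, the right side of \eqref{eq:pass} is therefore $o(N^{-1/2})$.

\stp{The limit law.}
The inequality of Davydov (1968) states that $|\operatorname{Cov}(X,X')|\le C\operatorname{mix}(j)^{1/2}\|X\|_4\|X'\|_4$ if $X$ depends on the series up to time $0$ and $X'$ on the series from time $j$ on. It shows that the series defining $\Sigma$ converges geometrically, and that $\|(\mathbb E_*-\E_Z)F_0\|_W=O_p(N^{-1/2})$ in the last pass. It also shows that restoring the $o(N)$ omitted observations changes the average by $o_p(N^{-1/2})$. Expanding the quadratic map \eqref{eq:M} gives the first part of \eqref{eq:main}.

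For the second part, cut the sum into blocks of length $\lfloor N^{1/4}\rfloor$ separated by gaps of length $l$. The gaps and the last incomplete block contribute variance $o(N)$. The blocks are jointly within total variation distance $o(1)$ of independent blocks. The covariance of a block sum, divided by its length, tends to $\Sigma$. The fourth moments of the block sums add up to $O(N^{7/4})=o(N^2)$, so Lyapunov's theorem applies.

Finally, the first-order expansion of a spectral projection gives
\[
\wh\Pi-\Pi=(I-\Pi)(\wh M-M)M^++M^+(\wh M-M)(I-\Pi)+O_p(N^{-1}).
\]
Since $I-\Pi$ annihilates $\psi$ and $\nabla m$, this is \eqref{eq:proj}. \eop

\pf{Proof of Theorem \ref{th:normal}.}
Let $\mathsf P_m$ be the transition kernel of $(Y_t)$ and $f_m$ its stationary density. If $|m|\le C_0$, the $p$-step density $F$ in \eqref{eq:mix} is at least $\prod_j\min_{|t|\le C_0}f_\varepsilon(x_j-t)$. By this Doeblin condition there is $\varrho<1$ such that
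\begin{equation}\label{eq:doeblin}
\|\xi\mathsf P_m^k\|_1\le C\varrho^k\|\xi\|_1
\end{equation}
for every signed measure $\xi$ of total mass zero. Formula \eqref{eq:mix} also gives $f_m+|\nabla f_m|\le Ce^{-|x|^2/4}$ when $\|g\|_{C^s}\le C_0$. These constants are uniform in $m$.

\stp{Part (a).}
It follows that (A1) holds uniformly on $\mathcal P_s$. So do (A3)--(A5), by the proof of Theorem~\ref{th:smooth} with $\kappa'=1$. The proof of Theorem~\ref{th:general}, including the blocking argument, depends on the model only through the constants in (A1)--(A5) and lower bounds for $|\eta^\top e_{k_0}|$ and the $d$th eigenvalue of $M$. Its conclusions therefore hold uniformly on $\mathcal P_s$.

\stp{Part (b): two priors.}
Here $d\ge2$. Put $r=d-1$ and $\eta=(e_1,\dots,e_d)$. Let $m_0(x)=-t_0\sum_{j\le d}\cos x_j$, where $t_0>0$ is small enough that the link has $C^s$ norm at most $C_0/2$. A subscript $0$ on $\E$, $f$ or $\psi$ refers to this model. For a constant $\tau\in(0,1)$, put
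\[
1/h=\lceil N^{2/(4s+r)}/\tau\rceil,\qquad a=c_1h^s .
\]
Divide $U=[1,2]^r$ into $h^{-r}$ cubes $U_j$ of side $h$. Let $\varsigma$ be a nonzero smooth function with values in $[0,1]$, supported inside the unit cube, and let $\varsigma_j$ be its copy rescaled to $U_j$. Take independent phases $\vartheta_j$, uniform on $[0,2\pi)$. For either sign, define on $\R^r$
\[
\mu(z)=(\mu_1,\mu_2)(z)=a\sum_j\varsigma_j(z)\big(\cos(\vartheta_j+z_1/h),\ \pm\sin(\vartheta_j+z_1/h)\big),
\]
and set
\[
m=m_0+\Delta,\qquad \Delta(x)=\mu_1(x_1,\dots,x_r)+\mu_2(x_2,\dots,x_d).
\]
With $X_t=(y_t,\dots,y_{t-r+1})$, this reads $\Delta(Y_t)=\mu_1(X_t)+\mu_2(X_{t-1})$. Each value of $X_t$ is thus used twice, at consecutive times.

For small $c_1$ we have $\|\Delta\|_{C^s}\le C_0/2$. By \eqref{eq:doeblin}, any two of these models satisfy
\begin{equation}\label{eq:pert}
f_m-f_{m'}=\sum_{k\ge0}f_m(\mathsf P_m-\mathsf P_{m'})\mathsf P_{m'}^k,\qquad \|f_m-f_{m'}\|_1\le C\int|m-m'|f_m,
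\end{equation}
and this also holds with $m'=m_0$. Since $\|\nabla\Delta\|_\infty\le Ca/h\to0$, it follows that $M(m)\to M(m_0)$ uniformly in the phases. The limit has rank $d$. So both priors are supported in $\mathcal P_s$ when $c_0$ is small and $N$ is large. We write $\E_\pm$ for averages under the priors.

\stp{The priors separate $M$.}
For normal innovations, $(\mathsf P_m-\mathsf P_{m_0})(x,\cdot)$ differs by $O(a^2)$ in total variation from the measure of mass zero whose density with respect to $\mathsf P_{m_0}(x,\cdot)$ is $\Delta(x)\varepsilon$. By \eqref{eq:doeblin} and \eqref{eq:pert}, every bounded function $H$ therefore satisfies
\begin{equation}\label{eq:resp}
\int Hf_m=\int Hf_0+\sum_{k\ge1}\E_0[H(Y_0)\varepsilon_{1-k}\Delta(Y_{-k})]+O(a^2\|H\|_\infty),
\end{equation}
and the $k$th term is $O(a\varrho^k\|H\|_\infty)$. Take $H=w\nabla m$ and average over the phases. Terms linear in $\Delta$ vanish, so
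\[
\E_\pm\psi_m=\psi_0+\sum_{k\ge1}\E_0\big[w(Y_0)\varepsilon_{1-k}\E_\pm\{\nabla\Delta(Y_0)\Delta(Y_{-k})\}\big]+O(a^2).
\]
The inner average has four terms, each $O(a^2/h)$. They correspond to the pairs $(X_t,X_{t'})$ with $t\in\{0,-1\}$ and $t'\in\{-k,-k-1\}$, and each vanishes unless both points lie in the same cube. If $t\ne t'$, that event has probability $O(h)$. By the Cauchy--Schwarz inequality and the geometric bound after \eqref{eq:resp}, these pairs contribute at most $C(a^2/h)\sum_k\min(h^{1/2},\varrho^k)=o(a^2/h)$.

The remaining pair has $k=1$ and $t=t'=-1$. It pairs the gradient of $\mu_2$ with $\mu_1$, and its average over the phases is $\pm\frac{a^2}{2h}\sum_j\varsigma_j^2(X_{-1})\,e_2$. Gaussian integration by parts replaces the factor $\varepsilon_0$ by $i\omega_1$. Also $\sum_j\varsigma_j^2$ converges weakly to $1_U\int\varsigma^2$. By dominated convergence, in $L^2(W)$,
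\[
\E_\pm\psi_m=\psi_0\pm\frac{a^2}h\{\dot\psi+o(1)\},\qquad \dot\psi(\omega)=\frac{i\omega_1}2\Big(\int\varsigma^2\Big)\E_0[w(Y_0)1_U(X_{-1})]\,e_2 .
\]

If $m$ and $m'$ differ in one phase, the identity
\[
\psi_m-\psi_{m'}=-\int(m-m')\nabla(wf_m)+\int w\nabla m'\,(f_m-f_{m'})
\]
and \eqref{eq:pert} give $\|\psi_m-\psi_{m'}\|_W\le Cah^r$. By the Efron--Stein inequality, $\E_\pm\|\psi_m-\E_\pm\psi_m\|_W^2\le Ca^2h^r$. This is $o(a^4/h^2)$, because $2s\le(d+3)/2<r+2$. Under the two priors, therefore,
\begin{equation}\label{eq:sep}
M_{12}(m)=M_{12}(m_0)\pm\{c_*+o_p(1)\}\,a^2/h,\qquad c_*=\re\int\psi_{0,1}\overline{\dot\psi_2}\,W\,d\omega .
\end{equation}
Integrating over $\omega$ shows that $c_*/t_0$ is a fixed positive multiple of
\[
\iint\sin(x_1)\,(x_1-x_1')\,e^{-\sigma^2|x-x'|^2/2}\,1_U(x_2',\dots,x_d')f_0(x)f_0(x')\,dx\,dx' .
\]
As $t_0\to0$, the density $f_0$ tends in $L^1$ to the standard normal density. The integral then tends to a positive multiple of $\int z\sin(z/2)e^{-(\sigma^2/2+1/4)z^2}dz>0$. So we may fix $t_0$ with $c_*>0$.

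\stp{The priors are hard to distinguish.}
By \eqref{eq:doeblin}, at a cost $o(1)$ in total variation, we may set $y_t=0$ for $t\le0$, run the series to time $2N$, and use its last $N$ values. We generate it from richer data. Let $\xi_t$ be independent $\mathcal N(0,I_2/2)$ vectors, and put
\[
O_0=\xi_0,\qquad O_{t+1}=\mu(X_t)+\xi_{t+1},\qquad y_{t+1}=m_0(Y_t)+O_{t+1,1}+O_{t,2}.
\]
This is the required autoregression, with independent standard normal innovations $\xi_{t+1,1}+\xi_{t,2}$. Let $\mathcal F_t=\sigma(O_0,\dots,O_t)$, and let $Q_\pm$ be the marginal law of $(O_0,\dots,O_{2N})$ under each prior. The series is a function of the $O_t$ that involves neither the phases nor the sign, so it suffices to compare $Q_+$ and $Q_-$. Let $Q_*$ be the law obtained by drawing a new uniform phase at every step. By rotational symmetry, $Q_*$ is the same for both signs.

The likelihood of the $O_t$ factorizes over the cubes. Hence the phases are independent given $\mathcal F_t$, and the posterior $\mathsf p_{j,t}$ of $\vartheta_j$ changes at time $t+1$ only if $X_t\in U_j$. Let $\mathsf u$ be the uniform law, and put $\ell_{j,t}=\|\mathsf p_{j,t}-\mathsf u\|_1^2\le4$. The quantity $\sum_j\E\KL(\mathsf p_{j,t}\|\mathsf u)$ is the mutual information between the phases and $\mathcal F_t$. It is at most the average divergence from the model with $\mu=0$, which is at most $ta^2$. By Pinsker's inequality,
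\begin{equation}\label{eq:info}
\sum_j\E\,\ell_{j,t}\le4Na^2\qquad(t\le2N).
\end{equation}

Let $\varphi$ be the $\mathcal N(0,I_2/2)$ density, and suppose that $X_t\in U_j$. Under $Q_*$, the conditional density of $O_{t+1}$ is at least $e^{-a^2}\varphi$, by Jensen's inequality. The conditional density under $Q_\pm$ differs from it by
\[
\int\{\varphi(\cdot-\mu(X_t))-\varphi\}\,d(\mathsf p_{j,t}-\mathsf u),
\]
whose squared norm in $L^2(1/\varphi)$ is at most $(e^{2a^2}-1)\ell_{j,t}$. If $X_t\notin U$, the two conditional densities agree. Bounding each conditional divergence by the chi-square divergence, we get from the chain rule
\[
\KL(Q_\pm\|Q_*)\le Ca^2\sum_{t=r}^{2N-1}\sum_j\E[1\{X_t\in U_j\}\ell_{j,t}],
\]
because $X_t\notin U$ for $t<r$.

For $t\ge1$, the conditional density of $y_t$ given $\mathcal F_{t-1}$ is bounded. Hence $\Pr(X_t\in U_j\mid\mathcal F_{t-r})\le Ch^r$. For $1\le k\le r$, the probability that $X_t$ and $X_{t-k}$ share a cube is also at most $Ch^r$, since each of $r$ successive values must then fall within $h$ of a specified earlier value. If $X_t\in U_j$ and no such coincidence occurs, then $\ell_{j,t}=\ell_{j,t-r}$. With \eqref{eq:info}, this gives
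\[
\KL(Q_\pm\|Q_*)\le CNa^2h^r(1+Na^2)\le C\tau^{4s+r}+o(1).
\]
By Pinsker's inequality, the total variation distance between the two marginal laws of the sample is at most
\begin{equation}\label{eq:tv}
C\tau^{2s+r/2}+o(1),
\end{equation}
where $C$ does not depend on $\tau$.

\stp{Conclusion.}
Choose $\tau$ so that \eqref{eq:tv} is eventually below $1/2$. Test between the priors by the sign of $\widetilde M_{12}-M_{12}(m_0)$. Under one of the priors this test errs with probability at least $1/4$. Since $a^2/h\sim c_1^2\tau^{2s-1}N^{-(4s-2)/(4s+r)}$, the lower bound follows from \eqref{eq:sep}. For $s<(d+3)/4$ the exponent is less than $1/2$, which also rules out uniform asymptotic normality.

Finally, let $s=(d+3)/4$, so that the exponent equals $1/2$. Suppose that $\widetilde M$ is uniformly asymptotically normal. Put $T=\sqrt N\{\widetilde M_{12}-M_{12}(m_0)\}$, $\varpi=c_*c_1^2\tau^{2s-1}$ and $\iota(x)=\max\{-1,\min(x,1)\}$. If $X$ is centered normal with variance at most a fixed constant, and $\varpi\le1/2$, then
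\[
\E\,\iota(X+\varpi)=\int_0^\varpi\Pr(|X+x|<1)\,dx\ge c\varpi .
\]
By \eqref{eq:sep}, the expectations of $\iota(T)$ under the two marginal laws differ by at least $2c\varpi-o(1)$, where $c$ does not depend on $\tau$. By \eqref{eq:tv}, they differ by at most $C\tau^{2s+r/2}+o(1)$. This is a contradiction for small $\tau$. \eop

\section*{References}
{\small
\rf An, H. Z., and Huang, F. C. (1996). The geometrical ergodicity of nonlinear autoregressive models. \emph{Statistica Sinica}, 6, 943--956.
\rf Bickel, P. J., and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 381--393.
\rf Birg\'e, L., and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics}, 23, 11--29.
\rf Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys}, 2, 107--144.
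\rf Cattaneo, M. D., Crump, R. K., and Jansson, M. (2013). Generalized jackknife estimators of weighted average derivatives. \emph{Journal of the American Statistical Association}, 108, 1243--1256.
\rf Cook, R. D., and Li, B. (2002). Dimension reduction for conditional mean in regression. \emph{Annals of Statistics}, 30, 455--474.
\rf Dalalyan, A., Juditsky, A., and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. \emph{Journal of Machine Learning Research}, 9, 1647--1678.
\rf Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications}, 13, 691--696.
\rf H\"ardle, W., and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. \emph{Journal of the American Statistical Association}, 84, 986--995.
\rf H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
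\rf Hristache, M., Juditsky, A., Polzehl, J., and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. \emph{Annals of Statistics}, 29, 1537--1566.
\rf Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\rf Newey, W. K., and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\rf Park, J. H., Sriram, T. N., and Yin, X. (2009). Central mean subspace in time series. \emph{Journal of Computational and Graphical Statistics}, 18, 717--730.
\rf Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\rf Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.
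\rf Samadi, S. Y., and De Alwis, T. P. (2023). Fourier methods for sufficient dimension reduction in time series. arXiv:2312.02110.
\rf Schick, A., and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. \emph{Annals of Statistics}, 35, 815--843.
\rf Truquet, L. (2016). Root-$n$ consistent estimation of the marginal density in some time series models. arXiv:1610.09272.
\rf Xia, Y., Tong, H., Li, W. K., and Zhu, L. X. (2002). An adaptive estimation of dimension reduction space. \emph{Journal of the Royal Statistical Society B}, 64, 363--410.
\rf Xu, J., Jia, Y., Chen, Y., and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
\rf Yuan, G., Xu, M., Kpotufe, S., and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.
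\rf Zeng, P., and Zhu, Y. (2010). An integral transform method for estimating the central mean and central subspaces. \emph{Journal of Multivariate Analysis}, 101, 271--290.
\rf Zhu, Y., and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. \emph{Journal of the American Statistical Association}, 101, 1638--1651.
\par}

\end{document}
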